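# Pass–Memory Trade-offs of Exact Algorithms for Bit Loading Problems in Multicarrier Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case memory needed to solve the margin adaptive (MA) and rate adaptive (RA) bit loading problems exactly, when the floating-point data of $N$ subcarriers are read sequentially a fixed number $p$ of times. The bounds are tight up to factors polynomial in the word length. For MA with $R\ge N$ bits, the memory is

$$\max_{0\le j\le p/2}\ \min\left\{N^{1/(p-j)},\ R^{1/(p+j(j+1)/2)}\right\}\qquad(j\text{ an integer}),$$

with or without randomization. For $R\ge N^{(p+10)/4}$ this equals $N^{1/\lceil p/2\rceil}$, whereas memory $N^{1/p}$ suffices to find the continuous water level to word precision. Integrality thus nearly doubles the number of passes. For RA with a worst-case power budget, the memory is $N^{1/p}$ with randomization and $N$ without it.

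Keywords: Bit-loading Problem, Optimal Integer Solution, Multi-pass Algorithm, Memory Lower Bound

## 1. Introduction

A multicarrier system sends data over $N$ parallel subcarriers, and a loading algorithm decides how many bits each one carries. The MA problem minimizes the power for $R$ bits, and the RA problem maximizes the number of bits for power $P$. Chung and Kim [1] solve both exactly in two stages. They compute the continuous optimum, and then round up the coordinates with the largest fractional parts. This takes $O(N\log N)$ time, whatever the value of $R$. Linear time is also attainable (see [2], and [3] for MA), so the running time is settled. All these methods, however, store the whole channel table. We ask how far the memory can be reduced when the table is read $p$ times.

The second stage of [1] is a selection problem. Up to logarithmic factors, selection in $p$ passes takes memory $N^{1/p}$, by the algorithm of Munro and Paterson [4] and the lower bound of Guha and McGregor [5]; see also [6]. The first stage resembles linear programming in fixed dimension, for which [7, 8] give multi-pass algorithms and lower bounds of order at most $N^{1/p}$. To our knowledge, no lower bound beyond that of selection was known for bit loading. In particular, it was not known whether the two stages can share their passes.

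We show that for MA they essentially cannot. Define, with $j$ ranging over the integers,

$$\sigma_p(N,R)=\max_{0\le j\le p/2}\ \min\left\{N^{1/(p-j)},\ R^{1/(p+j(j+1)/2)}\right\}.\tag{1}$$

For fixed $p$ and floating-point inputs, the optimal memory is as follows, up to factors polynomial in the word length.

| Problem | Deterministic | Randomized |
|---|---|---|
| MA, $R\ge N$ | $\sigma_p(N,R)$ | $\sigma_p(N,R)$ |
| MA, $R\ge N^{(p+10)/4}$ | $N^{1/\lceil p/2\rceil}$ | $N^{1/\lceil p/2\rceil}$ |
| RA, worst-case $P$ | $N$ | $N^{1/p}$ |

For example, two passes find a median with memory about $\sqrt N$, but need linear memory for MA once $R\ge N^3$. Unlike the running time, the memory depends on $R$. The strongest lower bounds use very many bits per subcarrier, and for $N\le R\le N^{1+1/p}$ formula (1) reduces to $N^{1/p}$.

Our lower bounds use the pointer chasing argument of Nisan and Wigderson [10] and the known encoding of a tree as a median [5, 6]. The new construction chains two trees, one in the exponents of the data and one in their mantissas. Our MA algorithm starts from the one-pass splitting tree of Andoni et al. [9], to which we add exact tests that run across the boundary between passes.

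Section 2 gives the model and two tools. Sections 3 and 4 treat MA and RA, and Section 5 concludes.

## 2. Bit Loading Problems

### 2.1 The Multi-pass Model

Let $S=\{1,\dots,N\}$ with $N\ge2$. Subcarrier $i$ needs power $f_i(x_i)=a_i(2^{x_i}-1)$ to carry $x_i\in\{0,1,2,\dots\}$ bits.

Problem (MA):
$$\min\sum_{i\in S}f_i(x_i)\quad\text{s.t.}\quad\sum_{i\in S}x_i=R.$$

Problem (RA):
$$\max\sum_{i\in S}x_i\quad\text{s.t.}\quad\sum_{i\in S}f_i(x_i)\le P.$$

The data are floating-point numbers $a_i=2^{m_i}c_i$ of word length $w$. The *exponent* $m_i$ is an integer in $[0,2^w)$, and the *mantissa* $c_i\in[1,2)$ is a multiple of $2^{-w}$. The budget $P$ has the same form. Throughout, we assume $N\le R\le2^{w-2}$ for MA and $w\ge9p\log_2N$ for RA.

A $p$-pass algorithm knows $N$, $w$, and $R$ or $P$. It reads $a_1,\dots,a_N$ in this order $p$ times. It writes the $N$ pairs $(i,x_i)$ of an optimal loading, in any order, to a write-only output. We count the bits of working memory (at least one) and do not restrict time. A randomized algorithm must succeed with probability at least $2/3$ on every input.

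The $(b+1)$-th bit of subcarrier $i$ costs $2^\tau c_i$, where $\tau=m_i+b$. We call it an *item* with exponent $\tau$ and *key* $(\tau,c_i,i)$. The lexicographic order of keys sorts the items by cost. A loading is a set of items, and each initial segment of this order is a loading. Hence the first $R$ items solve MA, and the longest initial segment of cost at most $P$ solves RA [13].

For integer $\tau$, put

$$k(\tau)=|\{i:m_i<\tau\}|,\qquad F(\tau)=\sum_{i\in S}(\tau-m_i)^+ .$$

Then $F(\tau)$ counts the items of exponent below $\tau$, and $F(\tau+1)-F(\tau)=k(\tau+1)$. The exponent $t$ of the $R$-th item is determined by

$$F(t)<R\le F(t+1).\tag{2}$$

Among the subcarriers with $m_i\le t$, this item belongs to the one with the $(R-F(t))$-th smallest mantissa.

### 2.2 Windows and Pointer Games

The *rank* of a key in a set is the number of smaller elements. We use the following result of Greenwald and Khanna [11]. One deterministic pass over $M\ge2$ elements builds a *summary* of $O(s\log M)$ elements and counters, which estimates the rank of any key within $M/s$. A *window* is an interval of keys.

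**Lemma 1:** (a) In a set of distinct keys, suppose rank estimates of error at most $e$ are available for some keys, including the $r$-th element. Call a key a candidate if it has an estimate within $e$ of $r-1$. The window spanned by the candidates contains the $r$-th element and at most $4e+1$ elements.

(b) Suppose a known window contains the $R$-th item and at most $M=2^{O(w)}$ items. For $s\ge2$ and $h\ge1$, MA can be finished in $h$ passes with $O(w^2s+wM/s^{h-1})$ bits.

**Proof:** The $r$-th element is a candidate, and every candidate has true rank within $2e$ of $r-1$. This gives (a).

For (b) we follow [4]. One pass counts the items below the window and summarizes those inside it with error $M/(4s)$. By (a), the window narrows to at most $M/s+1$ items. After $h-1$ such passes it has at most $M/s^{h-1}+2$ items.

In the last pass, a subcarrier with no item in the window receives exactly its items below the window, and is output at once. The other subcarriers are stored. At the end, the count of items below the window tells us which stored items to take. □

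A *pointer game* with branching $n$ has layers $V_0,\dots,V_p$, where $V_0$ is a single node. For $h<p$, each node of $V_h$ has $n$ distinct successors in $V_{h+1}$, and a label in $\{0,\dots,n-1\}$ that selects one of them. Nodes of $V_p$ are labeled by bits. The *answer* is the bit reached by following the labels from $V_0$.

A family of instances with fixed $N$, $w$, and $R$ or $P$ *encodes* the game if two conditions hold:

- Each $a_i$ depends only on the labels of one layer, fixed in advance.
- The answer is determined by the parity of the total number of bits that any optimal loading gives to a fixed set of subcarriers.

**Lemma 2:** If a family encodes a game with branching $n$, then every randomized $p$-pass algorithm for these parameters needs $\Omega_p(n)$ bits.

**Proof:** Let player $h$ hold the labels $X_h$ of layer $h$, and order the subcarriers by layers $p,p-1,\dots,0$. The players simulate an algorithm with $B$ bits of memory by announcing its memory and the running parity of its output. This takes $p$ rounds, each in the order $p,\dots,0$, and $C=p(p+1)(B+1)$ bits in total. Choose all labels independently and uniformly, and fix the random bits so that the success probability is still at least $2/3$.

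Let $v_h$ be the node reached in layer $h$, and let $z_h$ be its label. Let $G_h$ consist of $z_0,\dots,z_{h-1}$ and the messages of the first $h$ rounds. Let $\varepsilon_h$ be the expected total variation distance of the law of $z_h$ given $G_h$ from the uniform law. Then $\varepsilon_0=0$.

For $h<p$, let $G'$ consist of $G_h$ and the messages of players $p,\dots,h+1$ in round $h+1$. A value of $G_h$ or of $G'$ restricts each player's input separately, so the inputs remain conditionally independent. Given $G_h$, the added messages depend only on $X_{h+1},\dots,X_p$, so they do not change the law of $z_h$. Given $G'$, the rest of $G_{h+1}$ depends only on $X_0,\dots,X_h$, so it does not change the law of $X_{h+1}$.

Let $\eta(z)\in[0,1]$ be the distance from uniform, given $G'$, of the label of the $z$-th successor of $v_h$. The last two facts give

$$\varepsilon_{h+1}=\mathbb E\,\eta(z_h)\le\varepsilon_h+\mathbb E\,\frac1n\sum_z\eta(z).$$

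Pinsker's inequality and subadditivity of entropy give $2\,\mathbb E\sum_z\eta(z)^2\le I(X_{h+1};G')$. This mutual information is at most $C$, because $X_{h+1}$ is independent of $z_0,\dots,z_{h-1}$. By the Cauchy–Schwarz inequality, $\varepsilon_{h+1}\le\varepsilon_h+\sqrt{C/(2n)}$.

The success probability is at most $1/2+\varepsilon_p$. Hence $C\ge n/(18p^2)$. □

## 3. Memory Bounds for MA Problem

### 3.1 Lower Bound for MA Problem

A tree with about $n^q$ nodes gives a game of depth only $q$. We obtain depth up to $2q$ from the same order of subcarriers. A first tree determines $t$ and the remainder $R-F(t)$, and this remainder points into a second structure.

**Lemma 3:** Let $p=j+q$ with $0\le j\le q$, and let $n\ge2$. There is a constant $C_p\ge1$ such that MA instances encode a game with branching $n$ whenever

$$N\ge C_pn^q,\qquad R\ge C_pn^{p+j(j+1)/2}.$$

**Proof:** Layers $0,\dots,j$ form a complete $n$-ary tree, called the *exponent tree*. Layers $j+1,\dots,p$ form $n$ complete $n$-ary trees, called the *mantissa forest*. The successors of every node in layer $j$ are the $n$ roots of the forest.

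*Step 1: the mantissa forest.* Give each node of layer $p$ two children, called *probes*, so that its bit selects one of them. Traverse the forest depth first and reserve increasing mantissas: one for each probe, and one on entering and one on leaving every other node. All subcarriers in this step have exponent $0$.

A probe is a single subcarrier. Consider any other node, with $b$ children ($b=n$ or $b=2$) and label $z$. Suppose that the subtree of each child contains an odd number $g$ of subcarriers. The node then owns $(b-1)g$ subcarriers. Of these, $(b-1-z)g$ take its entering mantissa and $zg$ take its leaving mantissa.

Its subtree has $(2b-1)g$ subcarriers, an odd number, and exactly $(b-1)g$ of them precede the subtree of child $z$. Its median is therefore the median of that child. By induction, it is the probe reached by following the labels.

Each tree of the forest has $g_1=3(2n-1)^{q-1}$ subcarriers, so the forest has $H=ng_1$. The probe reached from root $z$ has the $r(z)$-th smallest mantissa, where

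$$r(z)=zg_1+(g_1+1)/2\in[1,H].$$

*Step 2: the exponent tree.* A node of layer $h\le j$ owns $n^{q-h}$ pairs of subcarriers. They all have one mantissa, larger than those of Step 1. The number of subcarriers so far is

$$N_0=H+2(j+1)n^q\le An^q,\qquad A=3\cdot2^{q-1}+2(j+1).$$

Each node $u$ of layer $h$ has an inner interval $[\alpha_u,\beta_u]$ of length $I_h$. Its outer interval extends this by $Z_h$ on both sides, and has length $W_h=I_h+2Z_h$. We set

$$I_j=0,\quad Z_j=An^j,\qquad I_h=nW_{h+1},\quad Z_h=An^hI_h\quad(h<j).$$

The outer interval of the root starts at $0$. The outer intervals of the children of a node tile its inner interval. For a leaf $\ell$, the inner interval is one integer $\tau_\ell$.

A pair owned by $u$ has exponents $\alpha_u-e$ and $\beta_u+e$, for an integer $e\in[0,Z_h]$. Compared with $e=0$, the pair raises $F$ by exactly $e$ on the inner interval. It leaves $F$ unchanged outside the interior of the outer interval. Using all its pairs, $u$ can therefore raise $F$ on its inner interval by any integer $d_u\in[0,n^{q-h}Z_h]$.

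Let $F_0$ be the function $F$ when all $d_u=0$. It does not depend on the labels. Put $\varphi(u)=F_0(\tau_\ell)$, where $\ell$ is the rightmost leaf in the subtree of $u$. Choose

$$d_u=\begin{cases}\varphi(u)-\varphi(u'),&u\text{ is not a leaf and selects the child }u',\\ H-r(z),&u\text{ is a leaf with label }z.\end{cases}$$

Each $d_u$ depends only on the label of $u$, and each is in the allowed range. Indeed, $F_0$ is nondecreasing with slope at most $N_0$, so in the first case $0\le d_u\le N_0I_h\le n^{q-h}Z_h$. In the second case $0\le d_u\le H\le n^{q-j}Z_j$.

*Step 3: the optimum.* Put $R_0=\varphi(\text{root})+H$. Let $\ell$ be the leaf reached in the exponent tree, and let $z$ be its label. The point $\tau_\ell$ lies in the inner interval of each node on the path to $\ell$, and in the interior of no other outer interval. The offsets on the path telescope:

$$F(\tau_\ell)=F_0(\tau_\ell)+\varphi(\text{root})-\varphi(\ell)+H-r(z)=R_0-r(z).$$

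Also $F(\tau_\ell+1)\ge F(\tau_\ell)+H\ge R_0$. By (2), $t=\tau_\ell$ for the target $R_0$, and the last item taken has the $r(z)$-th smallest mantissa. It belongs to the probe at the end of the whole path. No other subcarrier has this mantissa, so the optimal loading is unique.

The probes up to and including this one receive $t+1$ bits, and the others receive $t$. Probes come in consecutive pairs. Their total load is therefore odd exactly when the answer is $0$.

*Step 4: the parameters.* We have $W_j=2An^j$ and $W_h\le3An^{h+1}W_{h+1}$. Hence

$$W_0\le(3A)^{j+1}n^{j+j(j+1)/2},\qquad R_0\le N_0(W_0+1)\le(3A)^{j+2}n^{p+j(j+1)/2}.$$

For $C_p\ge(3A)^{j+2}$ it follows that $N_0\le N$ and $W_0,R_0\le R$.

To reach the target $R$, add $R-R_0$ to every exponent except that of one fixed probe. This probe gains $R-R_0$ bits, and all other loads stay the same. To reach $N$ subcarriers, add $N-N_0$ of exponent $R$. These receive nothing, since the fixed probe alone has $R$ cheaper items. All exponents are at most $2R$, and at most $6n^q+1\le2N$ mantissas are reserved. Thus the data fit the word length. □

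**Theorem 1:** For fixed $p$ and $N\le R\le2^{w-2}$, every randomized $p$-pass algorithm for MA needs $\Omega_p(\sigma_p(N,R))$ bits.

**Proof:** Take $j$ attaining the maximum in (1), and put $n=\lfloor\sigma_p(N,R)/C_p\rfloor$. If $n<2$ there is nothing to prove. Otherwise Lemmas 3 and 2 apply. □

### 3.2 A Matching Algorithm for MA Problem

Put $D=w+1$, so that $t<2^D$, and fix an integer $s\ge2D$. The algorithm below is run with a power of two $K\le N$. We call $K$ *correct* if $K\le k(t+1)<2K$. Exactly one such $K$ is correct.

The algorithm keeps a shrinking integer interval $J=[lo,hi)$, intended to contain $t$. In each pass it builds a new binary tree whose nodes are dyadic subintervals of $[0,2^D)$. In pass $h$, a node of length $\lambda\ge2$ has the *quota*

$$\min\{\theta_h,\ E_h/\lambda\},\qquad\text{where}\quad\theta_h=\frac K{s^h},\quad E_h=\frac R{s^{h(h+3)/2}}.$$

To insert subcarrier $i$, start at the root. The subcarrier stays at the current node if that node has length $1$, or if it would then still hold fewer subcarriers than its quota. Otherwise the node is declared *split*, and the subcarrier moves to the child containing $m_i$, which is created if necessary. A split node has thus been reached by at least as many subcarriers as its quota.

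A node stores only the number of subcarriers it holds and the sum of their exponents. One further such record, the *left record*, collects subcarriers to the left of $J$. For an integer $\tau\in[lo,hi]$, consider the subcarriers held by the left record or by nodes contained in $[0,\tau)$. Let $\hat k(\tau)$ be their number, and let $\hat F(\tau)$ be the sum of $\tau-m_i$ over them.

A *test* at a point $\tau$ is a counter that adds up $(\tau-m_i)^+$ over $N$ consecutive readings. A test opened at position $i$ of one pass holds the exact value $F(\tau)$ just before position $i$ of the next.

**[Algorithm LOCATE($K$)]**

Input: $m_i$, $i\in S$, and a number $j$ of passes.

Set $J=[0,2^D)$. For $h=1,\dots,j$, empty the tree and the left record, perform Steps 1–4 for $i=1,\dots,N$, and then perform Step 5.

1. Close each remaining test opened at position $i$ of the previous pass. For its point $\tau$, intersect $J$ with $[\tau,\infty)$ if $F(\tau)<R$, and with $[0,\tau)$ otherwise.
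2. If $m_i<lo$, add $i$ to the left record. If $m_i\in J$, insert $i$ and open a test at the midpoint of each newly split node. In all cases, update every open test with $m_i$.
3. If $h=1$, then for each length with at least $2s+1$ split nodes, delete from $J$ all points beyond the $(2s+1)$-th of them from the left.
4. Delete the nodes disjoint from $J$, adding the contents of those on its left to the left record. Cancel the tests whose points are outside $(lo,hi)$.
5. Delete from $J$ every $\tau$ with $\hat F(\tau)\ge R$ or $\hat F(\tau+1)+DE_h<R$. If $h=1$, also delete every $\tau$ with $\hat k(\tau+1)<K/2$.

Output: $J$ and $\hat F$.

Since $\hat F$ and $\hat k$ are nondecreasing, $J$ remains an interval. A run is abandoned if $J$ becomes empty.

**Lemma 4:** For any $K$, at the end of pass $h$ and for integer $\tau\in[lo,hi]$,

$$0\le k(\tau)-\hat k(\tau)\le D\theta_h,\qquad0\le F(\tau)-\hat F(\tau)\le DE_h.$$

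If $\theta_h\le1$, both errors are zero.

**Proof:** Discarded subcarriers have $m_i\ge hi$. So a subcarrier with $m_i<\tau$ is missed only if it is held by a node $[x,x+\lambda)$ with $x<\tau<x+\lambda$. There are at most $D$ such nodes, and each has length at least $2$. Each holds fewer than $\min\{\theta_h,E_h/\lambda\}$ subcarriers, and each of these contributes at most $\lambda$ to $F(\tau)$. □

**Lemma 5:** If $K$ is correct, then $t\in J$ throughout, and LOCATE($K$) uses $O(w^3s)$ bits.

**Proof:** Step 1 keeps $t$ by (2). If Step 3 deleted $t$, then $2s+1$ split nodes of one length $\lambda$ would lie in $[0,t)$. If their quota is $\theta_1$, this gives $k(t)>2K$. If their quota is $E_1/\lambda$, it gives

$$F(t)\ge\frac{E_1}{\lambda}\,\lambda\,(0+1+\dots+2s)>s^2E_1=R.$$

Both are impossible. Step 5 keeps $t$ by Lemma 4, since $D\theta_1\le K/2$.

After the first pass, $F(\tau+1)-F(\tau)\ge K/2$ for all $\tau\in J$. After pass $h$, Step 5 ensures $F(hi-1)<R+DE_h$ and $F(lo+1)\ge R-DE_h$. Therefore

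$$|J|\le2+4DE_h/K\le\max\{4,\ 8DE_h/K\}.\tag{3}$$

We claim that only $O(Ds)$ split nodes of each length meet $J$ at any time. In the first pass, Step 3 ensures this. Now consider pass $h+1$, just after position $i$. We may assume $|J|>4$.

Look at the tree of pass $h$ as it stood after position $i$. The test of each of its split nodes has by now been closed or canceled, so none of their midpoints lies in $(lo,hi)$. Descending from its root, we therefore reach an unsplit node that contains all of $J$. Every subcarrier $i'\le i$ with $m_{i'}\in J$ was inserted in pass $h$, and stopped at this node or at an ancestor. Hence

$$|\{i'\le i:m_{i'}\in J\}|\le D\theta_h.\tag{4}$$

Suppose the current tree has $g$ split nodes of length $\lambda$ contained in $J$. If their quota is $\theta_{h+1}$, then (4) gives $g\le Ds$. Otherwise (4) gives $gE_{h+1}/\lambda\le D\theta_h$, while (3) gives $g\lambda\le8DE_h/K$. Multiplying these, and using $E_h/E_{h+1}=s^{h+2}$, we obtain

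$$g^2\le\frac{8D^2E_h}{s^hE_{h+1}}=8D^2s^2.$$

At most two more nodes of this length meet $J$, which proves the claim.

Each stored node is the root or a child of a split node meeting $J$. Each open test belongs to such a split node, either of the current tree or of the previous tree at its last position. One reading adds only $O(D)$ records. So there are $O(D^2s)$ records, each of $O(w)$ bits. □

**Theorem 2:** For $N\le R\le2^{w-2}$, MA has a deterministic $p$-pass algorithm using $O(w^5\sigma_p(N,R))$ bits.

**Proof:** Put $s=\max\{2D,\lceil\sigma_p(N,R)\rceil\}$, and let $Q$ be the least integer with $s^Q\ge N$. The term $j=0$ of (1) gives $Q\le p$. If $Q=1$, store the input. Otherwise put $j=p-Q+1$, and run LOCATE($K$) for $j$ passes, for all $K$ in parallel. Abandon any run that exceeds the bound of Lemma 5.

Every surviving run estimates $F$ on its interval within $Ds^{Q-1}$. To see this, distinguish two cases.

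- If $j\ge Q$, then $\theta_j\le1$, and the estimate is exact.
- If $j\le Q-1=p-j$, then $j\le p/2$ and $s^{p-j}<N$. Since $s\ge\sigma_p(N,R)$, formula (1) forces $R\le s^{p+j(j+1)/2}$. Thus $E_j\le s^{p-j}=s^{Q-1}$.

The rank of a key $(\tau,c,i)$ among all items is

$$F(\tau)+\big|\{i':m_{i'}\le\tau,\ (c_{i'},i')<(c,i)\}\big|.\tag{5}$$

We estimate the second term using the first pass alone. For each of the $D+1$ dyadic lengths $\lambda$, summarize the triples $(\lfloor m_i/\lambda\rfloor,c_i,i)$ in lexicographic order, with error $N/(2(D+1)s)$. The interval $[0,\tau+1)$ is a disjoint union of at most $D+1$ dyadic intervals, and the count for each of them is a difference of two ranks. The total error is at most $N/s\le s^{Q-1}$.

Each surviving run thus estimates (5) within $(D+1)s^{Q-1}$ whenever $\tau$ is in its interval. The correct run covers the $R$-th item. Apply Lemma 1(a) to the estimates of all surviving runs together. This gives a window of $O(Ds^{Q-1})$ items containing the $R$-th item, without identifying the correct run.

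Lemma 1(b) finishes in $Q-1$ more passes, for a total of $p$. The runs, the summaries and the final passes use $O(w^4s)=O(w^5\sigma_p(N,R))$ bits. □

**Remark:** If $R\ge N^{(p+10)/4}$, the term $j=\lfloor p/2\rfloor$ gives $\sigma_p(N,R)=N^{1/\lceil p/2\rceil}$. Consequently, for fixed $q\ge2$, $R=N^{q+2}$ and $w=O(\log N)$, exactly $2q-1$ passes are needed to reach memory $N^{1/q}$ times a polylogarithmic factor.

**Remark:** The continuous water level $L$, defined by $\sum_i(L-\log_2a_i)^+=R$, needs only $q$ passes with such memory. Replace $m_i$ by a nonnegative integer within $1$ of $2^w\log_2a_i$, replace $R$ by $2^wR$, and use word length $2w+1$. Run LOCATE for $q$ passes with $s^q\ge N$. Then $\hat F$ is exact, so (2) identifies $t$, and $|2^{-w}t-L|\le2^{1-w}$.

## 4. Memory Bounds for RA Problem

### 4.1 Lower Bounds for RA Problem

An optimal RA loading need not consist of the cheapest items. We therefore encode the answer in the optimal rate itself.

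**Theorem 3:** For fixed $p$ and $w\ge9p\log_2N$, there is a budget $P$ for which every randomized $p$-pass algorithm for RA needs $\Omega_p(N^{1/p})$ bits.

**Proof:** Take the game on a complete $n$-ary tree of depth $p$, and let $b(u)$ be the bit reached from node $u$. We give each node $u$ a multiset of $2g$ integers in $[0,W]$. Its lower half will have sum $L+b(u)$, and its upper half will have sum $U-b(u)$. The numbers $g,W,L,U$ depend only on the layer.

A leaf with bit $b$ has the multiset $\{b,3-b\}$. Let $u$ have label $z$, and let its children have parameters $g,W,L,U$. For $\nu=0,\dots,n-1$, shift the multiset of child $\nu$ by $\nu W$, and take the union. Add $2g(n-1-z)$ copies of $0$ and $2gz$ copies of $nW$.

The lower half now consists of the added zeros, the children before $z$, and the lower half of child $z$. So the two halves have sums $\psi(z)+b(u)$ and $\psi'(z)-b(u)$. Here $\psi$ and $\psi'$ depend only on $z$ and take values in $[0,G]$, where $G=2g(2n-1)nW$. Add the two extreme elements $-\psi(z)$ and $nW+G-\psi'(z)$, and shift everything by $G$. The dependence on $z$ cancels, as required. Each element depends on the label of one node only.

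From now on let $g,W,L$ refer to the root. Since $2g=O_p(n^p)$, we can take $n=\Omega_p(N^{1/p})$ with $2g\le N$; bounded $N$ needs no proof. Each layer multiplies $W$ by at most $2N^2$, so $W\le3(2N^2)^p$.

Let $\epsilon$ be the largest power of two not exceeding $1/(2NW)$. Turn each element $x$ into a subcarrier with $a_i=1+\epsilon x$, and put $P=g+\epsilon L$. Pad with subcarriers having $a_i>P$. These numbers fit the word length.

The $g$ cheapest items cost $P+\epsilon\,b(\text{root})$. The cheapest $g-1$ items cost less than $P$, and any $g+1$ items cost more. The optimal rate is therefore $g-b(\text{root})$, and Lemma 2 applies. □

**Theorem 4:** For fixed $p$ and $w\ge9p\log_2N$, there is a budget $P$ for which every deterministic $p$-pass algorithm for RA needs $\Omega_p(N)$ bits.

**Proof:** Let $n=\lfloor(N-1)/2\rfloor\ge1$ and $P=2n\cdot4^n$. Two players hold $u,v\in\{0,1\}^n$. For $0\le i<n$, the first creates a subcarrier with coefficient $4^i(1+u_i)$, and the second creates one with coefficient $4^i(2-v_i)$. Add one subcarrier with coefficient $1$ and, if $N$ is even, one with coefficient above $P$.

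Put $X=\sum4^iu_i$ and $Y=\sum4^iv_i$. The first $2n+1$ coefficients are powers of two with sum $4^n+X-Y$. The $F(2n)$ cheapest items therefore cost

$$(2n+1)4^n-(4^n+X-Y)=P-X+Y.$$

So the optimal rate is at least $F(2n)$ exactly when $X\ge Y$.

The players can decide this by exchanging the memory $2p-1$ times, together with $O(\log N)$ bits for their shares of the output rate and of $F(2n)$. Deciding $X\ge Y$ deterministically needs at least $n$ bits, because the $2^n$ pairs with $u=v$ form a fooling set [12]. □

### 4.2 A Matching Algorithm for RA Problem

Storing the input matches Theorem 4 up to a factor $O(w)$. To match Theorem 3, we use the fact that $P$ reveals the exponent of the marginal item within $O(\log N)$. What remains is one selection and one carry bit, and these can be found in parallel. For the carry bit we adapt the standard method of comparing long integers by fingerprints [12].

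**Theorem 5:** For $w\ge9p\log_2N$ and every $P$, RA has a randomized $p$-pass algorithm using $O(w^3N^{1/p})$ bits.

**Proof:** For $p=1$, store the input. Otherwise let $e$ be the exponent of $P$, and put

$$\ell=\lceil\log_2N\rceil,\qquad t_0=e-\ell-1,\qquad\delta=2^{t_0-w},\qquad s=\lceil N^{1/p}\rceil.$$

The items of exponent below $t_0$ cost $\sum_{m_i<t_0}(2^{t_0}c_i-a_i)<2^e$ in total, so we take them all. Items of exponent above $e$ are unaffordable. Call the other items *middle* items. Their costs are multiples of $\delta$. It suffices to take their longest initial segment of cost at most $Y\delta$, where

$$Y=\frac1\delta\Big(P-\sum_{m_i<t_0}2^{t_0}c_i\Big)+\lfloor A\rfloor,\qquad A=\sum_{m_i<t_0}\frac{a_i}\delta.$$

The first term of $Y$ is an integer of $O(w)$ bits, computed in the first pass. Put $A_k=\sum_{m_i<t_0}\lfloor2^ka_i/\delta\rfloor$, so that $A_k\le2^kA<A_k+N$. The first pass also computes $g=\lfloor A_\ell/2^\ell\rfloor$, and $\lfloor A\rfloor\in\{g,g+1\}$.

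*The carry bit.* Let $\Delta_k=2^k(g+1)-A_k$. Then $1\le\Delta_0\le N$ and $\Delta_k=2\Delta_{k-1}-n_k$, where $n_k\in[0,N]$ counts the terms of $A$ whose $k$-th binary digit after the point is $1$.

If $\Delta_k\le0$ then $\lfloor A\rfloor=g+1$, and if $\Delta_k\ge N$ then $\lfloor A\rfloor=g$. Each condition persists as $k$ grows. Let $k^*$ be the first index at which one of them holds. The recurrence gives $-N<\Delta_{k^*}<2N$. At most $N(w+1)$ of the $n_k$ are nonzero, and $\ell$ consecutive zeros take a positive $\Delta_k$ to at least $N$. Hence $k^*\le T=(N(w+1)+1)\ell$.

Choose a random prime $\pi\in(3N,(Nw)^c]$, where $c$ is a large absolute constant. The integers $\Delta_k-x$ with $k\le T$ and $0<x<N$ have $O(T)$ bits each. With probability at least $2/3$, $\pi$ divides none of those that are nonzero. In that case, $k<k^*$ exactly when $\Delta_k\bmod\pi$ lies in $(0,N)$.

One pass computes this residue in $O(w)$ bits, and $g$ is needed only at the end of the pass. In each pass, divide the remaining range for $k^*$ into at most $\lceil(T+1)^{1/p}\rceil=O(w^2s)$ nearly equal blocks, and test the right end of each. After $p$ passes we know $k^*$ and $\Delta_{k^*}\bmod\pi$. This determines $\Delta_{k^*}$, and hence $Y$.

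*The selection.* Regard a middle item of cost $x\delta$ as $x$ consecutive units. The first item rejected is the owner of unit $Y+1$. If there is no such unit, all middle items are taken. After the first pass only two consecutive values of $Y$ are possible, and we treat both.

For each of the $\ell+2$ middle exponents, the first pass counts the units exactly and summarizes them. This identifies the exponent $\tau$ of the wanted unit. There are at most $2N\cdot2^\tau/\delta$ units of this exponent. Narrowing as in Lemma 1, we obtain after $p-1$ passes a window of at most $2s\cdot2^\tau/\delta+2$ units. Every item of exponent $\tau$ has at least $2^\tau/\delta$ units, so the window meets $O(s)$ items.

The two wanted units are adjacent, so the windows for the two values of $Y$ together form an interval of units. Items below this interval are taken and items above it are rejected, whichever value is correct. The last pass counts the units below it, stores the $O(s)$ subcarriers that meet it, and outputs all others. At the end $Y$ is known, and the stored subcarriers are output.

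The summaries and the residues use $O(w^3s)$ bits. □

## 5. Conclusion

For any fixed number of passes over floating-point data, we have determined the worst-case memory of exact MA loading with $R\ge N$, and of exact RA loading, up to word-length factors. When $R$ is a large enough power of $N$, the two stages of the MA method of [1] reflect an inherent cost. Each stage alone takes $q$ passes with memory about $N^{1/q}$, and no algorithm solves the integer problem with that memory in fewer than $2q-1$. The two loading problems also differ, although their rounding methods are almost identical. For such $R$, three or more passes and logarithmic word length, RA needs less memory than MA with randomization and more without it.
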